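\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\Tour}{\mathrm{Tour}}

\begin{document}

\title{Logarithmic and Constant Approximation Ratios for Continual Learning in IoT Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In continual learning (CL), how much a model forgets depends on the order of its tasks. A mobile agent in an IoT network can choose this order, but pays for the travel. For $T$ overparameterized regression tasks with $m$ features and $n$ samples, Hao and Duan approximate the sum of the two costs within $\frac32+r^{1-T}$, where $r=1-\frac nm$. This ratio is exponential in $T$. For the same objective and under the same assumptions, we give a deterministic polynomial-time algorithm with ratio $\mathcal O(\log(2+Tn/m))$, and we prove that no constant ratio is possible unless $\mathrm P=\mathrm{NP}$. We then tighten the agent's bounds on task dissimilarity, which needs no new information. The tightened problem admits ratio $4$ for all $m,n,T$. For bounded $m/n$ it has the same approximability as the metric travelling salesman problem, and so admits a ratio below $\frac32$.
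\end{abstract}

\section{Introduction}

Continual learning (CL) trains one model on a stream of tasks, and its main obstacle is that later tasks overwrite earlier ones (e.g., \cite{parisi}). The size of this effect depends on the task order, both in experiments \cite{bell} and in the theory of linear regression (e.g., \cite{evron}, \cite{lin}).

In an IoT network the tasks lie in different regions, so reordering them costs travel. Hao and Duan \cite{hao} formulate the problem of minimizing forgetting loss plus travelling cost and prove it NP-hard. With a variant of Christofides' algorithm they obtain ratio $\frac32$ in the underparameterized case and $\frac32+r^{1-T}$ in the overparameterized case. We know of no later improvement. The second ratio grows quickly: for $m=120$ and $n=100$, as in their simulations, it exceeds $10^{14}$ at $T=20$.

The difficulty is that the forgetting caused by a region changes exponentially with its position in the route. Algorithms for the path version of the travelling salesman problem (TSP) control only the two ends (e.g., \cite{hoogeveen}, \cite{tvz}). The closest problem with constraints on positions is the reordering buffer problem (e.g., \cite{erw}, \cite{bcu}). There all requests have the same hard limit on how far they may advance, while here each region has its own soft limit.

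We obtain the following results for the overparameterized case.
\begin{itemize}
\item \textit{From exponential to logarithmic.} Our main result is a ratio of $\mathcal O(\log(2+Tn/m))$, and hence $\mathcal O(\log T)$, for exactly the problem of \cite{hao} (Proposition~\ref{p:log}). Every constant ratio is NP-hard for that problem (Proposition~\ref{p:hard}).
\item \textit{Constant ratios after tightening.} Once the dissimilarity bounds are tightened by the triangle inequality, ratio $4$ is achievable. A randomized route is even within a factor $2$ of the optimum of an agent who knows all the ground truths, and this factor is best possible (Proposition~\ref{p:const}).
\item \textit{The ratio of TSP.} For tightened bounds and bounded $m/n$, the problem is as approximable as metric TSP, up to any $\varepsilon>0$ (Proposition~\ref{p:tsp}).
\end{itemize}

\section{System Model and Problem Formulation}

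We first recall the model of \cite{hao}, and then state what the agent knows and optimizes.

\subsection{System Model of Continual Learning in the IoT Network}

There are $T$ regions $[T]=\{1,\dots,T\}$, with symmetric travelling costs $c_{i,j}\ge0$ that obey the triangle inequality. Region $i$ supplies data $\boldsymbol y_i=\boldsymbol x_i^{\top}\bw_i^*+\boldsymbol z_i$, where $\bw_i^*\in\mathbb R^m$ is its ground truth. The entries of $\boldsymbol x_i\in\mathbb R^{m\times n}$ are $\mathcal N(0,1)$, those of $\boldsymbol z_i$ are $\mathcal N(0,\sigma^2)$, and all are independent.

Before seeing any data, the agent fixes a permutation $\bt=(\tau_1,\dots,\tau_T)$. It starts from a predictor $\bw_0$ and trains in this order. In the underparameterized case $n\ge m+2$, the predictor $\bw_{\tau_t}$ is the least-squares fit in region $\tau_t$. In the overparameterized case $m\ge n+2$, it is the interpolating solution nearest to the previous predictor. The overall loss is
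\begin{equation*}
\pi(\bt)=\frac1T\sum_{i=1}^T\|\bw_{\tau_T}-\bw_i^*\|^2+\frac1T\sum_{t=1}^{T-1}c_{\tau_t,\tau_{t+1}}.
\end{equation*}

\subsection{Problem Formulation}

Write $\bw_0^*:=\bw_0$. As in \cite{hao}, the agent has only the following information about the ground truths.

\begin{assumption}\label{a1}
The agent knows numbers $\Delta_{i,j}=\Delta_{j,i}$, with $\Delta_{i,i}=0$, such that $\|\bw_i^*-\bw_j^*\|^2\le\Delta_{i,j}$ for $0\le i,j\le T$.
\end{assumption}

We call the bounds \textit{exact} if all these inequalities are equalities, and \textit{consistent} if $\sqrt{\Delta_{i,j}}$ obeys the triangle inequality. Exact bounds are consistent. The agent's problem is to minimize the upper bound on $\mathbb E[\pi(\bt)]$ obtained from $\Delta$, which is given in \eqref{e:obj} below.

\section{The Agent's Expected Loss in Closed Form and Hardness of Approximation}

In this section, we write the objective as a routing problem with position costs, examine the effect of tightening the bounds, and state our hardness result.

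\subsection{Analysis of the Expected Loss}

It is convenient to read routes backwards. Put $v_k:=\tau_{T+1-k}$ and call $k$ the \textit{position} of $v_k$, so that position $1$ is trained last. Give region $u$ the \textit{weight} $D_u:=\sum_{j=1}^T\Delta_{u,j}$. Define
\begin{equation}\label{e:obj}
\Pi(\bv):=C(\bv)+F(\bv)+\Pi_0,\quad C(\bv):=\sum_{k=1}^{T-1}c_{v_k,v_{k+1}}.
\end{equation}
In the underparameterized case, $F(\bv):=D_{v_1}$ and $\Pi_0:=\frac{Tm\sigma^2}{n-m-1}$. In the overparameterized case, with $r:=1-\frac nm$,
\begin{align*}
F(\bv)&:=(1-r)\sum_{k=1}^Tr^{k-1}D_{v_k},\\
\Pi_0&:=r^T\sum_{u=1}^T\Delta_{u,0}+\frac{T(1-r^T)m\sigma^2}{m-n-1}.
\end{align*}

\begin{lemma}[\cite{lin}; Lemmas 1 and 2 of \cite{hao}]\label{l:form}
If the bounds are exact, then $\mathbb E[\pi(\bt)]=\Pi(\bv)/T$.
\end{lemma}

Since $\Pi$ is nondecreasing in $\Delta$, we always have $\mathbb E[\pi(\bt)]\le\Pi(\bv)/T$. The right side is the objective of \cite{hao}. Approximation ratios refer to $\Pi$ unless we say otherwise. We fix a minimizer $\bv^*$ and write $C^*:=C(\bv^*)$ and $F^*:=F(\bv^*)$.

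\subsection{Analysis of Consistent Bounds}

Give the edge $\{i,j\}$ on $\{0,\dots,T\}$ the length $\sqrt{\Delta_{i,j}}$, and let $\hat\Delta_{i,j}$ be the squared shortest-path distance. These \textit{tightened} bounds are consistent, and the triangle inequality in $\mathbb R^m$ gives
\begin{equation}\label{e:tight}
\|\bw_i^*-\bw_j^*\|^2\le\hat\Delta_{i,j}\le\Delta_{i,j}.
\end{equation}
So the agent can always pass to consistent bounds, and its objective then moves closer to its true loss. Let $D_{\min}$, $\bar D$ and $D_{\max}$ be the least, average and greatest weight.

\begin{lemma}\label{l:spread}
Consistent bounds satisfy $\bar D\le4D_{\min}$ and $D_{\max}\le(2T+2)D_{\min}$. Exact bounds satisfy $\bar D\le2D_{\min}$.
\end{lemma}

\subsection{Hardness of Approximation}

Without tightening, the weights can differ exponentially. They then act as constraints on positions, and the NP-hardness in \cite{hao} strengthens as follows.

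\begin{proposition}\label{p:hard}
Fix $m\ge n+2$ and $\rho\ge1$. With arbitrary bounds, it is NP-hard to approximate the minimum of \eqref{e:obj} within ratio $\rho$.
\end{proposition}

Thus $\frac32+r^{1-T}$ cannot be replaced by a constant unless $\mathrm P=\mathrm{NP}$. We therefore seek a slowly growing ratio for arbitrary bounds, and a constant one for consistent bounds.

\section{Approximation Algorithm Design and Analysis}

We treat the underparameterized case briefly and then turn to the overparameterized case. We use three known tools.
\begin{itemize}
\item Doubling and shortcutting a minimum spanning tree gives a Hamiltonian cycle $H$ of length at most $2C(\bv)$ for every route $\bv$.
\item A cheapest tree that contains a given root and at least $k$ vertices (rooted $k$-MST) can be approximated within ratio $2$ in deterministic polynomial time \cite{garg}.
\item Let $\alpha$ be the ratio of a polynomial-time algorithm for the shortest metric Hamiltonian path with given ends. By \cite{tvz}, $\alpha$ can be arbitrarily close to the ratio of any such algorithm for metric TSP. By \cite{kko}, some $\alpha<\frac32-10^{-36}$ is achievable deterministically.
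\end{itemize}

\subsection{Algorithm Design for the Underparameterized Case}

Here $F$ depends only on $v_1$. We run the path algorithm for every ordered pair of ends and keep the best route. The run with the ends of $\bv^*$ has $F=F^*$ and $C\le\alpha C^*$, so the following is immediate from \cite{tvz}, \cite{kko}.

\begin{proposition}\label{p:under}
For $n\ge m+2$ and arbitrary bounds, ratio $\alpha<\frac32$ is achievable in polynomial time.
\end{proposition}

\subsection{Algorithm Design for the Overparameterized Case}\label{s:log}

Relabel the regions so that $D_1\le\dots\le D_T$. Let $L$ be the least positive integer with $r^L\le\frac13$, and put
\begin{equation*}
\beta:=r^L,\quad q:=\lfloor T/L\rfloor,\quad \omega_b:=(1-\beta)r^{1-L}\beta^{b-1}.
\end{equation*}
Then $r^{1-L}<3$. Also $1-\frac{Ln}{m}\le r^L\le\frac13$, so $q\le\frac{3Tn}{2m}$.

We fill the positions in $q$ stages. By the end of stage $b$ we want about $bL$ distinct regions with labels at most a threshold $t_b$. A dynamic program cannot remember which regions it has used, so it may count a region twice. We prevent this by counting only regions from disjoint ranges of labels. Let $\lambda(b)$ be the largest power of two dividing $b$, and let $p(b):=b-\lambda(b)$. Stage $b$ collects labels in $(t_{p(b)},t_b]$, and only the stages $b,p(b),p(p(b)),\dots$ count towards its quota.

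This indexing is that of Fenwick's tree \cite{fenwick}. Batches with anchors and quotas are used for reordering buffers in \cite{bcu}, and concatenating $k$-MST tours is familiar from minimum latency problems \cite{blum}.

For a region $x$ and $0\le k\le t'-t$, apply the $k$-MST algorithm to $\{x\}\cup\{t+1,\dots,t'\}$ with root $x$, and double the tree. This gives a closed walk from $x$ that \textit{collects} $k$ designated regions with labels in $(t,t']$. (If $x$ is outside this range, we ask for $k+1$ vertices.) Denote its length by $\Tour(x,t,t',k)$, and set this to $\infty$ for other values of $k$. By shortcutting,
\begin{equation}\label{e:tour}
\Tour(x,t,t',k)\le4\cdot\mathrm{length}(Q)
\end{equation}
for every path $Q$ that contains $x$ and $k$ regions of $(t,t']$.

A \textit{plan} is a sequence of states $s_b=(x_b,t_b,g_b)$, $0\le b\le q$. Each consists of an anchor $x_b\in[T]$, an integer threshold and an integer count. We require $t_0=g_0=0$ and, for $b\ge1$,
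\begin{equation*}
t_{b-1}\le t_b,\qquad (b-1)L+1\le g_b\le t_b\le T.
\end{equation*}
The cost of the plan is
\begin{multline}\label{e:plan}
\sum_{b=1}^q\Big[c_{x_{b-1},x_b}+\omega_bD_{t_b}\\
+\Tour\big(x_b,t_{p(b)},t_b,g_b-g_{p(b)}\big)\Big].
\end{multline}

\begin{algorithm}
\caption{Routing with Arbitrary Bounds}
\label{al:log}
\begin{algorithmic}[1]
\REQUIRE Costs $c$, weights $D$ and parameter $r$.
\ENSURE A route $\bt$.
\STATE Find a plan minimizing \eqref{e:plan} by dynamic programming;
\STATE For $b=1,\dots,q$, move to $x_b$, follow the tour of stage $b$, and append to $\bv$ each collected region not yet in $\bv$;
\STATE Follow $H$ from $x_q$ and append all remaining regions;
\RETURN The reverse of $\bv$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{p:log}
For $m\ge n+2$ and arbitrary bounds, Algorithm~\ref{al:log} runs in deterministic polynomial time, and its output satisfies
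\begin{equation*}
C(\bv)+F(\bv)\le\big(3+8\lceil\log_2(q+1)\rceil\big)C^*+63F^*.
\end{equation*}
Its approximation ratio is therefore $\mathcal O(\log(2+Tn/m))$.
\end{proposition}

For comparison, $r^{1-T}\ge e^{(T-1)n/m}$. In the example of the introduction, the guarantee drops from over $10^{14}$ to $63$.

When $r^{1-T}$ is small, a short path is already good, because the values of $F$ on two routes differ by a factor of at most $r^{1-T}$. An $\alpha$-approximate Hamiltonian path thus has ratio $\max\{\alpha,r^{1-T}\}$, which is at most $\frac32$ for $m\ge3n(T-1)$. The better of this path and the output of Algorithm~\ref{al:log} has a ratio below $\frac32+r^{1-T}$ for all $m,n,T$.

\subsection{Algorithm Design for Consistent Bounds}

By Lemma~\ref{l:spread}, an average region is now almost as light as the lightest one. This suggests the $T$ \textit{rotations} of $H$, that is, the routes that start at some region and follow $H$ in a fixed direction.

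\begin{proposition}\label{p:const}
Let $m\ge n+2$.
\begin{enumerate}
\item The best rotation has ratio $4$ for consistent bounds and ratio $2$ for exact bounds. It is found in $\mathcal O(T^2)$ operations.
\item For all ground truths, a uniformly random rotation $\bt$ satisfies $\mathbb E[\pi(\bt)]\le2\min_{\bt'}\mathbb E[\pi(\bt')]$. No algorithm with only the information in Assumption~\ref{a1} achieves a smaller constant for all $m,n,T$, whatever its running time.
\end{enumerate}
\end{proposition}

For bounded $m/n$ we can approximate \eqref{e:obj} more closely. Let $\Lambda:=D_{\max}/D_{\min}$, with $\Lambda:=1$ if all weights vanish. For $\varepsilon\in(0,\frac12]$, only the first
\begin{equation*}
K:=\min\Big\{T,\Big\lceil\frac mn\ln\frac\Lambda\varepsilon\Big\rceil\Big\}
\end{equation*}
positions matter for forgetting. Trying all $T^K$ choices is too slow. Instead, we cut $H$ into $\lceil K/\varepsilon\rceil$ arcs of equal length, which partition the regions into \textit{cells}. A set of regions is \textit{canonical} if, in each cell, it consists of the regions with the smallest labels.

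\begin{algorithm}
\caption{Routing with Consistent Bounds}
\label{al:tsp}
\begin{algorithmic}[1]
\REQUIRE Costs $c$, weights $D$ and parameters $r,\varepsilon$.
\ENSURE A route $\bt$.
\FOR{each canonical set $S$ of size $K$ and each $x\in S$}
\STATE By dynamic programming over subsets \cite{hk}, order $S$ as $v_1,\dots,v_K=x$ to minimize its travelling cost plus the first $K$ terms of $F$;
\STATE Continue from $x$ through $[T]\setminus S$ by an $\alpha$-approximate shortest path, trying every final region;
\ENDFOR
\RETURN The reverse of the best $\bv$ found.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{p:tsp}
For $m\ge n+2$, Algorithm~\ref{al:tsp} has ratio $(1+8\varepsilon)\alpha$, and its running time is $(\Lambda/\varepsilon)^{\mathcal O((m/n)\log(1/\varepsilon))}$ times a polynomial. This is polynomial for consistent bounds, bounded $m/n$ and fixed $\varepsilon$. Conversely, a polynomial-time ratio $\rho$ for consistent bounds and any fixed $m,n$ gives ratio $\rho+\varepsilon$ for metric TSP.
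\end{proposition}

Tightening turns these results into guarantees on the true loss against the benchmark of \cite{hao}.

\begin{corollary}\label{cor}
Let $m\ge n+2$, and let $\Pi$ be defined by arbitrary bounds $\Delta$. For fixed $\varepsilon>0$, a deterministic polynomial-time algorithm finds $\bt$ such that, for all ground truths satisfying Assumption~\ref{a1},
\begin{equation*}
\mathbb E[\pi(\bt)]\le\rho\cdot\min_{\bv}\Pi(\bv)/T.
\end{equation*}
Here $\rho=4+\varepsilon$ in general. For bounded $m/n$ we can take $\rho=\alpha+\varepsilon$, which is below $\frac32$ for small $\varepsilon$.
\end{corollary}

The result of \cite{hao} gives this inequality with $\rho=\frac32+r^{1-T}$. The corollary does not conflict with Proposition~\ref{p:hard}, since a route with small true loss can have a large untightened upper bound.

\section{Conclusion}

We have reduced the approximation ratio for overparameterized CL routing from exponential to logarithmic in $T$, and shown that a constant is impossible unless $\mathrm P=\mathrm{NP}$. Tightened bounds allow a constant ratio, and the ratio of metric TSP when $m/n$ is bounded. Algorithms~\ref{al:log} and~\ref{al:tsp} are much slower than the $\mathcal O(T^3)$ algorithm of \cite{hao}, while the rotation rule is faster. It remains open whether the logarithm is necessary, and whether consistent bounds allow ratio $\frac32$ for every $m/n$.

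\newpage
\onecolumn
\appendix

\subsection{Proof of Lemma~\ref{l:spread}}

Let $D_u=D_{\min}$. Consistency gives $\Delta_{i,j}\le2\Delta_{i,u}+2\Delta_{u,j}$. Summing over $j\in[T]$, we get $D_i\le2T\Delta_{i,u}+2D_u$. Averaging over $i$ gives $\bar D\le4D_u$, and $\Delta_{i,u}\le D_u$ gives $D_i\le(2T+2)D_u$. For exact bounds, let $\bar\bw$ be the mean of $\bw_1^*,\dots,\bw_T^*$. Then
\begin{equation*}
\bar D=\frac1T\sum_{i,j\in[T]}\|\bw_i^*-\bw_j^*\|^2=2\sum_{i=1}^T\|\bw_i^*-\bar\bw\|^2\le2\sum_{i=1}^T\|\bw_i^*-\bw_u^*\|^2=2D_u.
\end{equation*}
This proves the lemma. \hfill$\square$

\subsection{Proof of Proposition~\ref{p:hard}}

For every constant $\rho'$ there is a degree bound under which minimum dominating set is NP-hard to approximate within $\rho'$ \cite{cc}. Take $\rho'=9\rho$ and view closed neighborhoods as sets. We obtain a constant $d$ such that set cover is NP-hard to approximate within $9\rho$, even if each set has at most $d$ elements and each element lies in at most $d$ sets. We reduce from this problem.

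The reduction repeats the instance at many scales, in the spirit of \cite{cgns}, and excludes shortcuts by high girth, as in \cite{andrews}. It uses nested time windows of the kind studied in \cite{bo}, which we enforce through the forgetting loss.

Let $\mathcal S$ be the family of sets and $k^*$ the size of a minimum cover. List the sets containing element $e$ as $S_{e,1},\dots,S_{e,d_e}$. Greedily color the elements with $d^2$ colors so that the elements of each set have distinct colors. Define the constants
\begin{equation*}
a:=32d^24^d,\qquad B:=ad^2+1,\qquad h:=4B+1,\qquad \ell:=B^h.
\end{equation*}
For $0\le j\le h$, split $[0,\ell]$ into $B^j$ equal \textit{$j$-intervals}. A \textit{site of level} $j\ge1$ is an endpoint of a $j$-interval that is interior to a $(j-1)$-interval. Each $(j-1)$-interval contains $B-1$ sites of level $j$, and we give each color to $a$ of them.

\begin{lemma}\label{l:template}
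There are integers $N_0=1,N_1,\dots,N_h=N$, each dividing the next and depending only on $d$, with the following property. Split the set $[N]$ of \textit{days} into consecutive \textit{$j$-windows} of $N_j$ days. Each site of level $j$ can be given pairwise disjoint ordered $d$-tuples of distinct days, each tuple inside one $j$-window, such that for $1\le j\le h$:
\begin{enumerate}
\item[(a)] The bipartite multigraph that joins each level-$j$ tuple to the $(j-1)$-window of each of its entries has no cycle of length at most $2\ell$. Two parallel edges count as a cycle.
\item[(b)] Take any color, $(j-1)$-interval $J$, $j$-window $W$, and sets $Y_1,\dots,Y_d\subseteq W$ of size at least $N_j/2$. The level-$j$ sites of that color in $J$ together have at least $N_j$ tuples in $Y_1\times\dots\times Y_d$.
\end{enumerate}
Tuples at different sites are regarded as different.
\end{lemma}

\textit{Proof.} Given $N_{j-1}$, let $N_j$ be a large multiple of $4dN_{j-1}$. We construct the tuples in one $j$-window $W$ and copy them to the others. Independently for each level-$j$ site, draw $N_j/4$ days of $W$ without replacement and group them into $N_j/(4d)$ tuples. Conditioned on any other draws, a draw is uniform on a subset of $W$ that omits at most $N_j/4$ days.

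In particular, it falls in $Y_i$ with conditional probability at least $\frac14$. So the count in (b) dominates a binomial variable with mean $4^{-d}aN_j/(4d)=8dN_j$. By the Chernoff bound, the count is below $4dN_j$ with probability at most $e^{-dN_j}$. There are $\mathcal O(2^{dN_j})$ choices in (b). Hence all counts are at least $4dN_j$ with probability tending to $1$ as $N_j\to\infty$.

A cycle of length $2t$ uses two entries in each of $t$ tuples, which can be chosen in $\mathcal O(N_j^t)$ ways. It requires each of $t$ disjoint pairs of draws to share a $(j-1)$-window, which has probability at most $(2N_{j-1}/N_j)^t$. So the expected number of cycles with $t\le\ell$ is $\mathcal O(1)$, and with probability tending to $1$ there are at most $N_j$ of them. Deleting one tuple from each gives (a) and leaves (b) true. \hfill$\square$

\textit{The graph.} For each $S\in\mathcal S$ and day $g$, take a path $P_{S,g}$ with vertices $0,\dots,\ell$ and unit edges. Its subpaths over $j$-intervals are its \textit{$j$-segments}. For each site $x$, each tuple $(g_1,\dots,g_d)$ of $x$ and each element $e$ with the color of $x$, identify the vertices $x$ of the paths $P_{S_{e,i},g_i}$, $i\le d_e$. Call the resulting vertex a \textit{terminal}. It has the level $j$ of $x$, and its window is the $j$-window containing the tuple. No vertex takes part in two identifications, because a set has at most one element of each color and the tuples of a site are disjoint. Call the resulting graph $G$.

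\begin{lemma}\label{l:segment}
Let $Q$ be a simple path in $G$ of length at most $\ell$ between two distinct level-$j$ terminals with the same window. Then $Q$ begins with an entire $j$-segment.
\end{lemma}

\textit{Proof.} Let $\bar G$ have one path $0,\dots,\ell$ for each day, where for each tuple of each site $x$ we identify the vertices $x$ of its days. A walk \textit{switches} at a vertex if its two edges there belong to different days. A switch at a site of level less than $i$ keeps the day in its $(i-1)$-window.

Suppose $\bar G$ has a cycle of length at most $\ell$. The cycle must switch, so let $i$ be the highest level of a switch. The level-$i$ switches occur at distinct tuples and use two distinct entries of each. They therefore trace a closed trail of length at most $2\ell$ in the multigraph of Lemma~\ref{l:template}(a), which is impossible. Thus $\bar G$ has girth greater than $\ell$.

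Forgetting $S$ maps $G$ to $\bar G$, and distinct edges at a vertex have distinct images. So the image of $Q$ never backtracks, and by the girth bound it is a simple path. Suppose the highest level of its switches is $i>j$. Its first and last days lie in one $j$-window, and hence in one $(i-1)$-window. The level-$i$ switches then trace a forbidden closed trail as before. So $Q$ has no switch of level above $j$.

In $G$, a change of path is a change of day. All sites interior to a $j$-interval have level above $j$. Hence $Q$ can neither leave its first path nor end before it completes a $j$-segment. \hfill$\square$

\textit{The routing instance.} Let $Z$ be the number of terminals. Replace each level-$j$ terminal by $M_j:=2\mu(2Z)^{h-j}$ regions, called its copies, where the positive integer $\mu$ is chosen below. The terminals of level above $j$ have fewer than $M_j-\mu$ copies in total. The travelling cost between two regions is the minimum of $\ell$ and the distance of their terminals in $G$.

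Let $R_g$ be the number of regions whose window ends before day $g$. A region $u$ whose window starts on day $g$ gets weight $D_u:=r^{-R_g}/T$. To realize this, put $\Delta_{u,u'}:=D_u/(M_j-1)$ for distinct copies of one level-$j$ terminal. Set all other bounds and $\sigma$ to zero. Then $\Pi_0=0$, and Assumption~\ref{a1} holds with all ground truths equal to $\bw_0$. Choose the least $\mu$ with
\begin{equation}\label{e:mu}
(1-r)r^{-\mu}/T>3\rho\ell N|\mathcal S|.
\end{equation}
Since $T\le2\mu Z(2Z)^h$ and $r,h,\ell,N$ are constants, $\mu$ is logarithmic in the input size. So the instance has polynomial bit length.

\textit{From a cover to a route.} For $g=1,\dots,N$ in turn, traverse $P_{S,g}$ for every $S$ in a minimum cover. Append all copies of a terminal to $\bv$ when it is first met. Every terminal is met, and only on days of its window. We have $C\le2\ell Nk^*$. A region whose window starts on day $g$ has position greater than $R_g$, so it contributes at most $1/T$ to $F$. Thus $\Pi(\bv^*)\le3\ell Nk^*$.

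\textit{From a route to a schedule.} Take a $\rho$-approximate route. It costs at most $\kappa\ell N$, where $\kappa:=3\rho k^*$. By \eqref{e:mu}, a region whose window starts on day $g$ has position greater than $R_g-\mu$. Assign position $k$ to the last day $g\in[N]$ with $k>R_g-\mu$. The days are nondecreasing along $\bv$, and no region is assigned to a day before its window.

We claim that every terminal has a copy assigned to a day inside its window. Let the terminal have level $j$ and let its window end on day $g$. The claim is clear if $g=N$. Otherwise, at least $R_{g+1}-\mu$ regions are assigned to days up to $g$. The window of each either ends by day $g$ or contains both $g$ and $g+1$. Regions of the second kind have level above $j$, so there are fewer than $M_j-\mu$ of them. Hence fewer than $M_j$ of the $R_{g+1}$ regions whose window ends by day $g$ are assigned after day $g$. This proves the claim.

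Keep one such copy of each terminal and shortcut all other regions. Cut the resulting sequence wherever the day changes, and wherever the integer part of (distance travelled)$/\ell$ changes. This gives at most $N+\kappa N\le2\kappa N$ pieces, each within one day and of length less than $\ell$. Each piece therefore expands to a walk in $G$ of the same length. These walks use at most $\kappa\ell N$ edges. Call a segment \textit{full} if all its edges are used.

Two level-$j$ terminals in one piece have the same window. By Lemma~\ref{l:segment}, each of them is then an endpoint of a full $j$-segment. So for each $j$, all but at most $2\kappa N$ level-$j$ terminals are endpoints of full $j$-segments.

\textit{From the schedule to a cover.} Let $f_j$ be the number of full $j$-segments, and put $z_j:=f_j/(NB^j)$. Then $0\le z_0\le\dots\le z_h\le\kappa$, so some $j\in\{2,\dots,h\}$ has $z_j-z_{j-1}\le\kappa/(4B)$.

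Call a level-$j$ terminal \textit{exposed} if it lies on no full $(j-1)$-segment. Exactly $f_j-Bf_{j-1}$ full $j$-segments are not contained in a full $(j-1)$-segment. So the number of exposed terminals is at most
\begin{equation}\label{e:exposed}
2\kappa N+2NB^j(z_j-z_{j-1})\le\kappa NB^{j-1}.
\end{equation}

There are $NB^{j-1}/N_j$ pairs $(W,J)$ of a $j$-window and a $(j-1)$-interval. For each pair, select the sets $S$ for which the segment of $P_{S,g}$ over $J$ is full on more than half of the days $g\in W$. Since $f_{j-1}\le\kappa NB^{j-1}$, on average at most $2\kappa$ sets are selected.

Suppose that no selected set contains $e$. For $i\le d_e$, let $Y_i$ consist of the days $g\in W$ on which the segment of $P_{S_{e,i},g}$ over $J$ is not full. For $i>d_e$, let $Y_i:=W$. Lemma~\ref{l:template}(b) gives at least $N_j$ exposed terminals with element $e$, window $W$ and site in $J$. By \eqref{e:exposed}, on average at most $\kappa$ elements are left uncovered.

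Add one set for each uncovered element. For some pair $(W,J)$, this gives a cover of size at most $3\kappa=9\rho k^*$. We find it in polynomial time by trying all $j$, $W$ and $J$. \hfill$\square$

\subsection{Proof of Proposition~\ref{p:log}}

We show that a cheapest plan can be computed, that a cheap plan gives a cheap route, and that a cheap plan exists. The \textit{chain} of $b$ consists of the positive numbers among $b,p(b),p(p(b)),\dots$. As $a$ runs over this chain, the ranges $(t_{p(a)},t_a]$ partition $(0,t_b]$ and the values $\lambda(a)$ are distinct. Moreover $b<a+\lambda(a)$, because $a$ arises from $b$ by clearing the binary digits below $\lambda(a)$.

\begin{lemma}\label{l:dp}
A cheapest plan can be found with $\mathcal O(T^4)$ calls to the $k$-MST algorithm and $\mathcal O(T^{10})$ further operations.
\end{lemma}

\textit{Proof.} First tabulate $\Tour$. Every term of \eqref{e:plan} and every constraint involves either one state, or the two states at the ends of a dyadic interval $[i2^j,(i+1)2^j]$. Indeed, both $[b-1,b]$ and $[p(b),b]$ are dyadic. Treat a violated constraint as a term of infinite cost.

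Eliminate $s_1,\dots,s_q$ in nondecreasing order of $\lambda(b)$. To eliminate $s_b$, replace the terms that involve it by the minimum of their sum over $s_b$. At that moment all positive indices with smaller $\lambda$ are gone, so these terms involve only $s_b$, $s_{b-\lambda(b)}$ and, if it exists, $s_{b+\lambda(b)}$. The interval $[b-\lambda(b),b+\lambda(b)]$ is dyadic, so the structure is preserved. Each state has $\mathcal O(T^3)$ values, so an elimination takes $\mathcal O(T^9)$ operations. Finally, minimize over $s_0$ and trace the choices back. \hfill$\square$

\begin{lemma}\label{l:route}
From a plan of finite cost $\Gamma$, Algorithm~\ref{al:log} builds a route with $C(\bv)+F(\bv)\le\Gamma+2C^*+9F^*$.
\end{lemma}

\textit{Proof.} The route shortcuts a walk made of the moves between anchors, the tours, and $H$. So $C(\bv)$ is at most $2C^*$ plus the travel terms of \eqref{e:plan}.

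The stages in the chain of $b$ collect regions from disjoint ranges, and their numbers $g_a-g_{p(a)}$ sum to $g_b$. Thus at least $(b-1)L+1$ positions are filled after stage $b$. All regions collected by then have labels at most $t_b$, so
\begin{equation*}
D_{v_k}\le D_{t_b}\qquad\text{for }k\le(b-1)L+1.
\end{equation*}
Position $1$ has coefficient $1-r\le\omega_1$ in $F$. For $b\ge2$, the coefficients of positions $(b-2)L+2,\dots,(b-1)L+1$ sum to $(1-\beta)r^{(b-2)L+1}=\omega_b$. Hence the positions up to $(q-1)L+1$ contribute at most $\sum_b\omega_bD_{t_b}$. If $q=0$, there are no such positions.

Every other position $k$ satisfies $T-k\le2L-2$, so $r^{k-1}\le9r^{T-1}$. These positions contribute at most $9(1-r)r^{T-1}\sum_uD_u\le9F^*$. \hfill$\square$

\begin{lemma}\label{l:plan}
Some plan has cost at most $\big(1+8\lceil\log_2(q+1)\rceil\big)C^*+54F^*$.
\end{lemma}

\textit{Proof.} We may assume $q\ge1$. For $i\in[q]$, let \textit{block} $i$ consist of the regions at positions $(i-1)L+1,\dots,iL$ of $\bv^*$, and let $A_i$ be their total weight. For $b\in[q]$, put
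\begin{equation*}
\theta_b:=\frac2L\sum_{i=1}^b2^{b-i}A_i,\qquad t_b:=|\{u:D_u\le\theta_b\}|,\qquad x_b:=v^*_{bL},
\end{equation*}
and let $x_0:=x_1$. The thresholds are nondecreasing. For any integer $s\ge0$, the blocks up to $b-s$ have total weight at most $L2^{-s-1}\theta_b$. Therefore
\begin{equation}\label{e:markov}
\text{at most }L2^{-s-1}\text{ regions in the blocks up to }b-s\text{ have a label above }t_b.
\end{equation}
Let $Q_b$ be the subpath of $\bv^*$ formed by the blocks $i\in[q]$ with $b-2\lambda(b)<i<b+\lambda(b)$. Let $k_b$ be the number of its regions with labels in $(t_{p(b)},t_b]$, and define $g_b:=g_{p(b)}+k_b$.

\textit{Feasibility.} The count $g_b$ is the sum of $k_a$ over the chain of $b$, so $g_b\le t_b$. We bound how many of the $bL$ regions in the first $b$ blocks this sum misses. By \eqref{e:markov} with $s=0$, at most $L/2$ of them have a label above $t_b$.

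Any other missed region has its label in $(t_{p(a)},t_a]$ for some $a$ in the chain, and is not on $Q_a$. Since $b<a+\lambda(a)$, its block cannot come after $Q_a$. So its block is at most $a-2\lambda(a)=p(a)-\lambda(a)$, and in particular $p(a)\ge1$. Applying \eqref{e:markov} at $p(a)$ with $s=\lambda(a)$ shows that there are at most $L2^{-\lambda(a)-1}$ such regions. In total, at most
\begin{equation*}
\frac L2\Big(1+\sum_{j\ge0}2^{-2^j}\Big)<L
\end{equation*}
regions are missed. This number is an integer, so $g_b\ge bL-(L-1)$, as required.

\textit{Travel terms.} The anchors occur in order along $\bv^*$, so the moves between them cost at most $C^*$. The path $Q_b$ contains $x_b$, so by \eqref{e:tour} the tour of stage $b$ costs at most four times its length. Indices with a common value $\lambda$ are spaced $2\lambda$ apart, and each of their paths spans fewer than $3\lambda$ blocks. An edge of $\bv^*$ thus lies on at most two of these paths. There are $\lceil\log_2(q+1)\rceil$ values of $\lambda$, so all tours together cost at most $8\lceil\log_2(q+1)\rceil C^*$.

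\textit{Forgetting terms.} Every position in block $i$ has coefficient at least $(1-r)r^{L-1}\beta^{i-1}$ in $F$. Hence $(1-r)\sum_i\beta^{i-1}A_i\le r^{1-L}F^*$. Using $D_{t_b}\le\theta_b$, $1-\beta\le L(1-r)$, $\beta\le\frac13$ and $r^{1-L}<3$, we get
\begin{equation*}
\sum_{b=1}^q\omega_bD_{t_b}\le\frac{2(1-\beta)r^{1-L}}{L}\sum_{i=1}^q\beta^{i-1}A_i\sum_{s\ge0}(2\beta)^s\le\frac{2r^{2(1-L)}}{1-2\beta}F^*\le54F^*.
\end{equation*}
This proves the lemma. \hfill$\square$

Lemmas~\ref{l:dp}--\ref{l:plan} give the running time and the inequality in Proposition~\ref{p:log}. The ratio follows because $\Pi_0\ge0$ does not depend on the route and $q\le3Tn/(2m)$. \hfill$\square$

\subsection{Proof of Proposition~\ref{p:const}}

Every rotation has $C\le2C^*$. In a uniformly random rotation, each $v_k$ is uniform on $[T]$, so $F$ has mean $(1-r^T)\bar D$. On the other hand, $F^*\ge(1-r^T)D_{\min}$. By Lemma~\ref{l:spread}, the mean of $\Pi$ is at most $4\Pi(\bv^*)$ for consistent bounds, and at most $2\Pi(\bv^*)$ for exact bounds. The best rotation is no worse than the mean. Building $H$ and evaluating its rotations takes $\mathcal O(T^2)$ operations. This proves the first part.

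The random rotation does not depend on $\Delta$, so we may analyze it with the exact bounds. Lemma~\ref{l:form} then gives the inequality in the second part.

For the lower bound, let $T=3$, $c=0$, $\sigma=0$, $\bw_0=\boldsymbol0$, and $\Delta_{i,j}=4$ for $i\ne j$. For a unit vector $\boldsymbol e$, assign the ground truths $-\boldsymbol e,\boldsymbol0,\boldsymbol e$ to the regions in uniformly random order. Their exact weights are $5,2,5$. The algorithm's route is independent of this assignment. Let $m=n+2\to\infty$, so that $r\to0$. Then $T$ times the algorithm's expected loss tends to $4$, while $T$ times the optimum tends to $2$ for every assignment. So the worst-case ratio is at least $2-o(1)$. \hfill$\square$

\subsection{Proof of Proposition~\ref{p:tsp}}

\textit{Ratio.} If $K<T$, then $r^K\le e^{-Kn/m}\le\varepsilon/\Lambda$. In any route, the positions after $K$ then contribute to $F$ at most
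\begin{equation}\label{e:tail}
(r^K-r^T)D_{\max}\le r^K(1-r^T)\Lambda D_{\min}\le\varepsilon F^*.
\end{equation}
If $K=T$, they contribute nothing.

We modify $\bv^*$ so that its first $K$ regions form a canonical set. Suppose a cell has $s$ regions in the first $K$ positions. Exchange those that are not among its $s$ smallest labels, one for one, with the missing regions that are. Do this in every cell, and call the result $\bv'$. None of the first $K$ terms of $F$ increases. At most $2K$ positions change, each to a region in the same cell. A cell has diameter at most $2\varepsilon C^*/K$, and a position meets at most two edges. So $C(\bv')\le(1+8\varepsilon)C^*$.

Consider the iteration with $S=\{v'_1,\dots,v'_K\}$ and $x=v'_K$. Split $C(\bv')=C_1+C_2$ at position $K$. The chosen order of $S$ has value at most $C_1+F^*$, and its continuation has length at most $\alpha C_2$. With \eqref{e:tail}, the resulting route satisfies
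\begin{equation*}
C+F\le C_1+\alpha C_2+(1+\varepsilon)F^*\le(1+8\varepsilon)\alpha(C^*+F^*).
\end{equation*}

\textit{Running time.} A canonical set is determined by its number of regions in each cell. So there are at most
\begin{equation*}
\binom{K+\lceil K/\varepsilon\rceil-1}{K}\le\big(e(1+1/\varepsilon)\big)^K
\end{equation*}
of size $K$. The subset dynamic program stores the set of placed regions and the last of them. The size of this set determines the next coefficient in $F$, so the program is exact, and it takes $\mathcal O(2^KK^2)$ operations. Substituting the value of $K$ gives the stated time. For consistent bounds, $\Lambda\le2T+2$ by Lemma~\ref{l:spread}.

\textit{Converse.} Take a metric TSP instance with optimum $\mathrm{OPT}$. Glue $M:=\lceil1/\varepsilon\rceil$ copies of it at one common vertex $s$, and measure distances between copies through $s$. Set $\Delta=0$ and $\sigma=0$. These bounds are consistent, $\Pi=C$, and $C^*\le M\cdot\mathrm{OPT}$.

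Every vertex is within $\mathrm{OPT}/2$ of $s$. So a $\rho$-approximate route closes to a tour of length at most $(\rho M+1)\mathrm{OPT}$. Sending each step between copies through $s$ splits this tour into $M$ closed walks, one spanning each copy. The shortest has length at most $(\rho+\varepsilon)\mathrm{OPT}$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor}}

Fix a small $\delta>0$. Round each $\sqrt{\Delta_{i,j}}$ up to a rational number within a factor $1+\delta$, and let $\Delta'$ be the resulting squared shortest-path distances. This takes polynomial time. As in \eqref{e:tight}, the bounds $\Delta'$ are consistent and satisfy $\|\bw_i^*-\bw_j^*\|^2\le\Delta'_{i,j}\le(1+\delta)^2\Delta_{i,j}$.

Let $\Pi'$ be their objective, and let $\bv$ be a $\rho'$-approximate route for it. By Lemma~\ref{l:form} and monotonicity in the bounds,
\begin{equation*}
T\,\mathbb E[\pi(\bt)]\le\Pi'(\bv)\le\rho'\min\Pi'\le\rho'(1+\delta)^2\min\Pi.
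\end{equation*}
Proposition~\ref{p:const} gives $\rho'=4$. For bounded $m/n$, Proposition~\ref{p:tsp} gives $\rho'=(1+8\delta)\alpha$. Taking $\delta$ small enough in terms of $\varepsilon$ completes the proof. \hfill$\square$

\end{document}
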